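# Tight Approximation Exponents for the Fleet Size in Connected Cooperative Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fleet of agents has to visit every node of a topological graph while keeping a multi-hop link to a base. We ask how well the least sufficient number of agents can be approximated in polynomial time, when agents may wait and every move can be reversed. For graphs with $N$ nodes, we give planners with ratio $N$ in general, $O(N^{1/2})$ on neighbor-communicable graphs, and $O(N^{1/3})$ on three-dimensional grid maps with a fixed communication radius. We prove that lowering any of these three exponents is NP-hard, the last one already for radius 4. In particular, it is NP-hard to distinguish graphs that $N^{\varepsilon}$ agents can cover from graphs that require more than $N^{1-\varepsilon}$.

## 1 Introduction

A rescue team that surveys a damaged district with unmanned aerial vehicles (UAVs) needs their pictures during the flight. Some UAVs therefore serve as relays for the others, and the relays must themselves stay connected on the way to their posts. Before anything else, the team has to decide how many UAVs to bring.

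Charrier, Schwarzentruber and Soulier [CSS18] formalized this task and proved that deciding whether $k$ UAVs can cover a graph is PSPACE-complete. They singled out two realistic restrictions: symmetric moves, and *neighbor-communicable* graphs, in which nodes one move apart can communicate. Later work showed that connected planning remains PSPACE-hard with symmetric moves [TBR+18, CQSS20] and on three-dimensional grids with range-based communication [CSS23].

These results concern a fleet of an exact size. They leave room for an efficient planner that uses twice as many UAVs as necessary, or even the square of the necessary number. In this paper, we determine how many extra UAVs efficient planning costs, up to a factor $N^\varepsilon$. Moves are symmetric and waiting is allowed throughout.

| Class of graphs | Ratio in polynomial time | NP-hard ratio, for every $\varepsilon>0$ |
|---|---|---|
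| Undirected | $N$ | $N^{1-\varepsilon}$ |
| Undirected, neighbor-communicable | $O(N^{1/2})$ | $N^{1/2-\varepsilon}$ |
| 3D grid maps, radius 4 | $O(N^{1/3})$ | $N^{1/3-\varepsilon}$ |

So, unless P = NP, putting a UAV on every node gives essentially the best possible guarantee on general undirected graphs. Neighbor-communicability, which in [CSS18] does not change the exact complexity, halves the exponent. If $k$ UAVs suffice on such a graph, our planner uses $O(\sqrt{kN})$. The same planner attains the optimal exponent on 3D grid maps and has ratio $O(N^{1/4})$ on 2D grid maps of fixed radius.

The lower bounds must survive a fleet that can occupy a large part of the graph. We derive them from a pebble game on a monotone circuit. Very few pebbles suffice if a given formula is satisfiable, and an almost linear number is needed otherwise.

Section 2 gives the definitions and Section 3 the planners. Section 4 builds the pebble game, and Section 5 turns it into the three lower bounds. Section 6 discusses related work.

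## 2 Definitions

### 2.1 Topological graphs

We use the model of [CSS18] and write $[n]=\{1,\dots,n\}$.

**Definition 1 (Topological graph).** A *topological graph* $G$ consists of a set $V$ of $N\ge2$ nodes, a base $B\in V$, a move relation $\to$ and a symmetric communication relation $\sim$. It is *undirected* if $\to$ is symmetric and reflexive. It is *neighbor-communicable* if $v\to v'$ and $v\ne v'$ imply $v\sim v'$.

**Definition 2 (Grid map).** A *grid map* of dimension $\delta$ and radius $\rho\ge1$ is a topological graph with $V\subseteq\mathbb Z^\delta$, in which $v\to v'$ iff $\|v-v'\|_2\le1$, and $v\sim v'$ iff $\|v-v'\|_2\le\rho$.

Grid maps are undirected and neighbor-communicable. Points outside $V$ are obstacles, which block moves but not communication.

### 2.2 Executions

A set of nodes is *linked* if it contains $B$ and induces a connected subgraph for $\sim$.

**Definition 3 (Execution).** A *configuration* places each UAV on a node, so that the occupied nodes together with $B$ are linked and no node other than $B$ carries two UAVs. An *execution* is a sequence of configurations in which all UAVs simultaneously follow $\to$ at each step. It is *covering* if it starts and ends with all UAVs at $B$ and visits every node.

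In an undirected graph, the reverse of an execution is an execution.

### 2.3 The fleet size problem

**Definition 4 (Fleet size).** The number $\mathrm{fleet}(G)$ is the least number of UAVs in a covering execution of $G$, or $\infty$ if there is none. A planner has *ratio* $R$ if, whenever $\mathrm{fleet}(G)$ is finite, it outputs a covering execution with at most $R\cdot\mathrm{fleet}(G)$ UAVs.

Our lower bounds on $\mathrm{fleet}(G)$ never use the ban on sharing nodes. All results therefore also hold in the model of [CQSS19], which allows sharing.

## 3 Approximation: upper bounds

An *$h$-ordering* is an enumeration $B=v_0,v_1,\dots,v_{N-1}$ of $V$ in which every $v_i$ with $i\ge1$ has:

- a *parent*, that is, an earlier node one move away;
- a *chain*, that is, a communication path to $B$ inside $\{v_0,\dots,v_i\}$ with at most $h$ nodes other than $B$.

**Lemma 1.** If $k$ UAVs can cover $G$, then $G$ has a $k$-ordering. In polynomial time, one can find an $h$-ordering with least $h$ or report that there is none.

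*Proof.* Sort the nodes by the time of their first visit. Break ties by the number of hops to $B$ in the configuration at that time. This gives a $k$-ordering.

For each $h<N$, start from $B$ and greedily append any node that has a parent and a chain. If some $h$-ordering exists, its first node not yet appended is always eligible, so the greedy procedure succeeds. $\square$

Our basic step is the *shift*. Take a simple path of moves whose last node is free and whose other nodes are occupied, and advance one UAV from each of these other nodes. The net effect is to transfer a UAV from the first node to the last.

**Proposition 1.** On undirected graphs, one can decide in polynomial time whether $\mathrm{fleet}(G)$ is finite and, if so, construct a covering execution with $N-1$ UAVs.

*Proof.* If there is no ordering, then $\mathrm{fleet}(G)=\infty$. Otherwise, occupy $v_1,v_2,\dots$ in turn, by shifts from $B$ along the tree of parent edges. Every prefix of the ordering is linked. Then reverse the execution. $\square$

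In a neighbor-communicable graph, a group of UAVs can change shape freely as long as it keeps one node that is linked to the base. In the next lemma, the base counts as occupied by a spare UAV.

**Lemma 2 (Sliding).** Let $G$ be undirected and neighbor-communicable, $P$ a linked set, and $T$ a tree of move edges. Let $Q,Q'$ be subtrees of $T$ that share a node of $P$ and satisfy $|Q\setminus P|=|Q'\setminus P|$. Then at most $|T|$ shifts lead from occupying $P\cup Q$ to occupying $P\cup Q'$.

*Proof.* Root $T$ at the shared node. While $Q\neq Q'$, let $x$ be a deepest node of $Q\setminus Q'$ and $y$ a shallowest node of $Q'\setminus Q$, when they exist. Then $x$ is a leaf of $Q$, and the parent of $y$ lies in $Q\cap Q'$.

If $x\in P$, remove it from $Q$. If $y\in P$, add it to $Q$. Neither operation moves a UAV. If neither applies, the equality of sizes shows that both $x$ and $y$ exist outside $P$. We then shift along the tree path from $x$ to $y$, which replaces $x$ by $y$ in $Q$.

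Each operation shrinks the symmetric difference and keeps $Q$ a subtree containing the root. Hence $P\cup Q$ stays linked. $\square$

**Proposition 2.** On undirected neighbor-communicable graphs with $\mathrm{fleet}(G)=k<\infty$, one can construct in polynomial time a covering execution with at most $5\sqrt{kN}+6$ UAVs. The ratio is thus $O(N^{1/2})$.

*Proof.* Compute an $h$-ordering with $h\le\min(k,N)$. Let $T$ be its tree of parent edges and let $s=\lceil\sqrt{hN}\rceil$. Distances are measured in $T$. We keep a sparse set $P$ of permanent relays and move a group of $O(s)$ UAVs from relay to relay.

**Fact 1.** Suppose that exactly the nodes of a linked set $P$ are occupied. Let $u\notin P$ communicate with a node of $P$, and let every node on the tree path from $B$ to $u$ be within distance $s+1$ of $P$. With $m=2s+3$ further UAVs at the base, we can occupy $u$ and bring the other $m-1$ back.

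*Proof.* Attach to $B$ a path of $m$ virtual nodes. A UAV on a virtual node is really waiting at $B$. Let $Q_0$ be this path together with $B$.

Let $B=u_0,\dots,u_j=u$ be the tree path. Choose $a_i\in P$ within distance $s+1$ of $u_i$, with $a_0=B$. The tree paths from $a_{i-1}$ to $a_i$, and the one from $a_j$ to $u$, each have at most $m-1$ nodes outside $P$. Grow them into subtrees $Q_1,\dots,Q_{j+1}$ with exactly $m$ nodes outside $P$. The virtual nodes ensure that this is possible.

Consecutive subtrees share some $a_i$, so we can slide from $Q_0$ to $Q_{j+1}$. Now add $u$ to $P$ and slide back in the same way, through subtrees with $m-1$ nodes outside $P$. $\square$

Start with $P=\{B\}$ and process $v_1,v_2,\dots$, maintaining that all processed nodes are within distance $s$ of $P$. When $v_i$ is processed, all of $v_0,\dots,v_i$ are within distance $s+1$ of $P$. So Fact 1 lets us occupy the chain of $v_i$, from the base outwards, and this visits $v_i$. If $v_i$ was at distance more than $s$ from $P$, we *keep* it and add its chain to $P$. Otherwise we undo these steps. At the end, we reverse the whole execution.

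Kept nodes are at distance more than $s$ from each other and from $B$. The first $\lfloor s/2\rfloor+1$ nodes of their paths to $B$ thus form disjoint sets, so at most $2N/s$ nodes are kept. The number of UAVs is at most
$$1+2hN/s+h+(2s+3)\le5\sqrt{hN}+6.\qquad\square$$

**Proposition 3.** On grid maps of fixed radius, this planner has ratio $O(N^{1/3})$ in dimension 3 and $O(N^{1/4})$ in dimension 2.

*Proof.* Every node is within $k$ hops of $B$, so $N\le(2\rho k+1)^\delta$. The ratio is therefore $O(\sqrt{N/k})=O(N^{1/2-1/(2\delta)})$. $\square$

## 4 Pebbling problems

We first encode a formula as a monotone circuit that accepts a small set only if the formula is satisfiable. This alone forces little, since the inputs of a circuit can be visited one at a time. We then arrange copies of the circuit in a network where many copies must be in use *simultaneously*.

### 4.1 Monotone circuits with a gap

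A monotone circuit has AND and OR gates of fan-in two and no constants. It *accepts* a set of inputs if it is true when exactly those inputs are true.

**Lemma 3.** There is an absolute constant $C\ge2$ with the following property. For every fixed $d\ge1$, one can map a CNF formula $\varphi$ in polynomial time to a monotone circuit $f$ with $n\ge|\varphi|$ inputs and at most $n^C$ gates, and to an integer $r$ with $4\le r\le n$ and $(n/r)^d\le n$, such that:

1. if $\varphi$ is satisfiable, $f$ accepts a set $A$ with $|A|^d\le n$;
2. otherwise, every set accepted by $f$ has at least $r$ elements.

This lemma is a tool for us, and we prove it to be self-contained. Encoding assignments by their neighborhoods in an expander is an idea of Umans [Uma99]. Applying perfect hashing to a sparse input of a monotone circuit is an idea of Marx [Mar13]. We need one published result.

**Theorem 1 ([GUV09]).** Fix $\eta>0$. For all $t$ and $2\le K\le2^t$, there is a map $\Gamma:\{0,1\}^t\times[D]\to[M]$, computable in time polynomial in $t$, with $D=O((t\log K)^{1+1/\eta})$ and $M\le D^2K^{1+\eta}$, such that $|\Gamma(X\times[D])|\ge D|X|/2$ whenever $|X|\le K$.

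*Proof of Lemma 3.* Let $t\ge|\varphi|$ be large and regard $\varphi$ as having $t$ variables. Put $r=t^c$ for a constant $c$. Apply Theorem 1 with $K=2r$ and $\eta=1/(2d)$, and put $n=tM$.

Expansion gives $M\ge r$. Both $D$ and the circuit size of $\Gamma$ are bounded by a power of $t$ that depends only on $d$. So for large enough $c$, we have $n\le r^{1+1/d}$ and $(tD)^d\le r$, and $\Gamma$ has circuits of size at most $r$.

**Encoding.** The inputs of $f$ are the elements of $[t]\times[M]$, and $S$ denotes the set of true inputs. For $u\in\{0,1\}^i$ with $1\le i\le t$, and for $x\in\{0,1\}^t$, put
$$E(u)=\{(i,\Gamma(u0^{t-i},e)):e\in[D]\},\qquad A(x)=\bigcup_{i=1}^tE(x_1\cdots x_i).$$
Then $|A(x)|^d\le(tD)^d\le n$.

Let $L_i=\{u\in\{0,1\}^i:E(u)\subseteq S\}$, and let $L_0$ consist of the empty word. If $|S|<r$, expansion gives $|L_i|<2r$. Reading words as integers, the product of the pairwise differences in $L_i$ is then less than $2^{2tr^2}$. Hence reduction modulo one of the first $2tr^2$ primes is injective on $L_i$. Below, $p$ ranges over these primes and $0\le y<p$.

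**Decoding.** By induction on $i$, we build gates $R_{i,p,y}(j,\sigma)$, for $j\in[i]$ and $\sigma\in\{0,1\}$, with two properties:

- (a) If $S=A(x)$ and $y\equiv x_1\cdots x_i\pmod p$, then $R_{i,p,y}(j,x_j)$ is true.
- (b) If $|S|<r$ and $R_{i,p,y}(j,\sigma)$ is true, then some $u\in L_i$ has $u\equiv y\pmod p$ and $u_j=\sigma$.

A *test* is a circuit $\Psi(u,S)$, with $u\in\{0,1\}^i$, that negates only bits of $u$. Let $\Psi_{p,y}$ be the monotone circuit obtained by replacing each literal "$u_j=\sigma$" by $R_{i,p,y}(j,\sigma)$. Define
$$\langle\Psi\rangle=\bigwedge_p\bigvee_y\Big[\big(R_{i,p,y}(1,0)\vee R_{i,p,y}(1,1)\big)\wedge\Psi_{p,y}\Big].$$
For $i=0$, let $\langle\Psi\rangle=\Psi$. Then:

- (a′) If $S=A(x)$ and $\Psi(x_1\cdots x_i,S)$ holds, then $\langle\Psi\rangle$ is true.
- (b′) If $|S|<r$ and $\langle\Psi\rangle$ is true, then $\Psi(u,S)$ holds for some $u\in L_i$.

Statement (a′) follows from (a) by monotonicity. For (b′), take a prime $p$ that is injective on $L_i$, and a $y$ whose bracket is true. By (b), exactly one $u\in L_i$ has residue $y$, and every true gate $R_{i,p,y}(j,\sigma)$ has $\sigma=u_j$. Monotonicity gives $\Psi(u,S)$.

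Now let $R_{i+1,p,y}(j,\sigma)=\langle\Psi\rangle$, where $\Psi(u,S)$ says that some $w\in\{u0,u1\}$ satisfies $E(w)\subseteq S$, $w\equiv y\pmod p$ and $w_j=\sigma$. This is a test. Indeed, negations in conditions on $u$ alone can be pushed to the inputs, and $E(w)\subseteq S$ equals
$$\bigwedge_{e\in[D]}\bigvee_{m\in[M]}\big[\Gamma(w0^{t-i-1},e)=m\ \wedge\ (i+1,m)\in S\big].$$
Properties (a′) and (b′) for $i$ give (a) and (b) for $i+1$.

Finally, $f=\langle\varphi\rangle$, taken with $i=t$, satisfies items 1 and 2. Its size is $r^{O(1)}$ with an absolute exponent. To remove constants, replace 0 by the AND of all inputs and 1 by their OR. This increases no value when $|S|<r$, and decreases none when $S\ne\emptyset$. $\square$

### 4.2 The network

Fix $J\ge1$, put $d=J+5$, and take $f,n,r$ from Lemma 3. Implicit constants may now depend on $J$.

A *row of order $\alpha$* is a set of $n^\alpha$ *cells*, labelled by the words of $[n]^\alpha$. A row of order at least $\beta-1$ may *read* a row of order $\beta$. Each of its cells then has a *list* of $n$ cells in the latter row. These are the cells $w1,\dots,wn$, where $w$ consists of the last $\beta-1$ letters of the label of the reading cell.

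Let $U'$ have order $\beta$ and $U$ have order $\beta-1$, $\beta$ or $\beta+1$. A *channel* from $U$ to $U'$ is a sequence of rows $U=W_0,W_1,\dots,W_\beta=U'$, each reading the next, where $W_1,\dots,W_{\beta-1}$ are fresh rows of order $\beta$.

**Definition 5 (Block).** A *block of rank $j$* has a *top* row and a *bottom* row, both of order $j+5$. For $j=0$, it is a channel from the top to the bottom. For $j\ge1$, it consists of rows $U_0$ (the top), $U_1,\dots,U_n$ (the bottom) of order $j+5$, disjoint blocks $H_1,\dots,H_n$ of rank $j-1$, and three channels for each $i\in[n]$:

- the *bypass*, from $U_{i-1}$ to $U_i$;
- the *entry*, from $U_{i-1}$ to the top of $H_i$;
- the *exit*, from the bottom of $H_i$ to $U_i$.

The *network* consists of a block of rank $J$ and further rows of orders $0,1,\dots,d-1$. Each of these rows reads the next, and the last reads the top of the block. The cell of order 0 is the *root*. The bottom cells of the block of rank $J$ are the *sources*.

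Reading is acyclic, and each row reads at most two rows. By induction, a block of rank $j$ has $O(n^{j+6})$ cells.

### 4.3 Histories

Times are integers. We say that something happens *during* an interval if it happens at some time in that interval.

**Definition 6 (History).** A *history* specifies, for each time $0,\dots,\tau$, a set of *active* cells and a subset of *lit* cells. No cell is active at time 0, the root is lit at time $\tau$, and:

> $(*)$ If a cell is inactive at time $a$ and lit at time $b>a$, then each of its lists contains at least $r$ cells that are lit during $(a,b]$.

**Theorem 2.** In every history, at least $n^J$ cells are active at one time.

The induction is in the style of Paul, Tarjan and Celoni [PTC77]: many lit cells at the top force many at the bottom, while many cells remain active. We begin with channels.

**Lemma 4.** Suppose that at most $p$ cells of the rows $W_0,\dots,W_{\beta-1}$ of a channel are active at time $a$, and that at least $\max(1,2n^2p)$ cells of $W_0$ are lit during $I=(a,b]$. Then at least $r^\beta/2$ cells of $W_\beta$ are lit during $I$.

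*Proof.* Call those active cells *blocked*. For every unblocked cell of $W_0,\dots,W_{\beta-1}$ lit during $I$, use $(*)$ to fix $r$ cells of its list in the next row that are lit during $I$. From each cell of $W_0$ lit during $I$, start a walk that repeatedly moves to one of the $r$ fixed cells uniformly at random. It stops at a blocked cell or in $W_\beta$.

The label of a cell of $W_s$ determines the $s$ choices leading to it, and all but at most $s+1$ letters of the starting label. So this cell is reached from at most $n^{s+1}$ starting cells, with probability at most $r^{-s}$ from each. The expected number of walks reaching it is at most $n(n/r)^s\le n^2$.

The expected number of blocked walks is thus at most $n^2p$, and some walk reaches $W_\beta$ with probability at least $1/2$. This walk reaches each particular cell of $W_\beta$ with probability at most $r^{-\beta}$, and it visits only cells lit during $I$. $\square$

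Put $m_j=r^{j+5}/2$. Since $(n/r)^d\le n$ and $n\ge4$, we have $m_j\ge2n^{j+3}$ for $j\le J$. A time is *busy* for a block of rank $j$ if at least $n^j$ of its cells outside the bottom row are active.

**Lemma 5.** Let $H$ be a block of rank $j$, and let $a$ be a time that is not busy for $H$. Suppose that at least $m_j$ top cells are lit during $I=(a,b]$. Then $I$ contains an interval of busy times during which at least $m_j$ bottom cells are lit.

*Proof.* For $j=0$, choose a time $b'\in I$ at which a top cell is lit. Let $a'$ be the last non-busy time before it, and apply Lemma 4 to $(a',b']$ with $p=0$.

Let $j\ge1$. Since $m_{j-1}\ge2n^2n^j$, Lemma 4 gives the following.

**Fact 2.** Suppose that $a'$ is not busy for $H$, and that at least $m_{j-1}$ cells in the first row of a bypass, entry or exit of $H$ are lit during $(a',b']$. Then the number of cells in its last row lit during $(a',b']$ is at least $m_j$ for a bypass or an exit, and at least $m_{j-1}$ for an entry.

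Call a time *$i$-good* if it is busy for $H$, or busy for all of $H_1,\dots,H_i$. The sub-blocks are disjoint, so every $n$-good time is busy for $H$. It therefore suffices to construct intervals $I_i=(a_i,b_i]\subseteq I$, for $i=0,\dots,n$, such that:

- $a_i$ is not busy for $H$;
- all times in $I_i$ are $i$-good;
- at least $m_j$ cells of $U_i$ are lit during $I_i$.

Take $I_0=I$ and suppose that $I_{i-1}$ is given. If all its times are $i$-good, take $I_i=I_{i-1}$ and apply Fact 2 to the bypass.

Otherwise, let $q$ be its first time that is not $i$-good. Since $q$ is $(i-1)$-good, it is busy neither for $H$ nor for $H_i$. In particular, fewer than $n^j\le m_{j-1}$ cells of $U_{i-1}$ are lit at time $q$. As $m_j\ge3m_{j-1}$, one of two cases occurs.

*Case 1: at least $m_{j-1}$ cells of $U_{i-1}$ are lit during $(a_{i-1},q-1]$.* Take this interval as $I_i$ and apply Fact 2 to the bypass.

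*Case 2: at least $m_{j-1}$ cells of $U_{i-1}$ are lit during $(q,b_{i-1}]$.* By Fact 2 for the entry, at least $m_{j-1}$ top cells of $H_i$ are lit during this interval. Induction on the rank gives a subinterval $(a',b']$ of times busy for $H_i$, during which at least $m_{j-1}$ bottom cells of $H_i$ are lit. These times lie in $I_{i-1}$, so they are $i$-good.

Let $a_i$ be the last time in $[q,a']$ that is not $i$-good, and put $I_i=(a_i,b']$. All times of $I_i$ are $i$-good, and $a_i$ is not busy for $H$. Fact 2 for the exit gives the last required property. $\square$

*Proof of Theorem 2.* Apply $(*)$ with $a=0$ to the root and then to the rows of orders $1,\dots,d-1$. Distinct cells in these rows have disjoint lists. So at least $r^d\ge m_J$ top cells of the block of rank $J$ are lit during $(0,\tau]$. Lemma 5 provides a busy time. $\square$

### 4.4 The pebble game

We turn the network into one circuit. A source contains a single *source gate*, which is its output. Any other cell contains a copy of $f$ for each of its lists, whose $c$-th input is the output of the $c$-th cell of the list. The output of the cell is a fresh AND gate joining these copies, with a repeated argument if there is only one copy.

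Let $\omega$ be the output of the root, and let $\gamma$ be the total number of gates. Then
$$n^J\le\gamma=O(n^{J+C+6}).$$

A *rule* $(g;u,u')$ has a *head* $g$ and two *guards* $u,u'$. The rules are:

- $(g;u,u')$ for each gate $g=u\wedge u'$;
- $(g;u,u)$ and $(g;u',u')$ for each gate $g=u\vee u'$;
- a rule without guards for each source gate;
- a *bonus rule* $(g;\omega,\omega)$ for each gate $g\ne\omega$.

A *pebble move* places or removes a pebble on the head of a rule whose guards carry pebbles. A *tour* is a sequence of pebble moves that starts and ends without pebbles and uses every rule. As in the coverage reduction of [CSS18], reaching one target will unlock everything else.

**Proposition 4.** A tour always exists. If $\varphi$ is satisfiable, there is one with $O(n^C)$ pebbles and $O(\gamma)$ moves.

*Proof.* It suffices to pebble $\omega$. Undoing the earlier moves in reverse order then leaves a pebble on $\omega$ alone. The only rule with head $\omega$ has now been used. For each other rule, we pebble its missing guards by bonus rules, use it, and undo these moves. Finally, we reverse the whole sequence.

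One can always pebble $\omega$ by following a topological order. Suppose now that $\varphi$ is satisfiable, and let $A$ be given by Lemma 3. A cell is *chosen* if all letters of its label lie in $A$. A row has at most $|A|^d\le n$ chosen cells. We say that it is *on* when their outputs carry pebbles.

If the rows read by a row $U$ are on, we can switch $U$ on or off with $O(n^C)$ temporary pebbles. Indeed, in each list of a chosen cell, the positions in $A$ hold chosen cells. So, one chosen cell at a time, we pebble the gates of its copies of $f$ that are true on $A$, toggle the output, and remove the other pebbles in reverse order.

Next, we switch on the top of a block whose bottom is on. For rank 0, switch on the rows from the bottom upwards. For a higher rank, do the following for $i=n,\dots,1$:

1. Switch on the rows of the exit, up to the bottom of $H_i$.
2. Treat $H_i$ recursively.
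3. Switch on the fresh rows of the entry and the bypass, and then $U_{i-1}$.

For every rank, finish by undoing all but the last switch in reverse order, as in [Ben73]. Each level of the recursion keeps $O(n)$ rows on, so outputs carry $O(n^2)$ pebbles in total. Each row is switched at most $2^{J+1}$ times.

To pebble $\omega$, switch on the sources, apply this procedure to the block of rank $J$, and switch on the last $d$ rows. $\square$

## 5 Approximation: lower bounds

The three reductions are from SAT and share one argument. Each gate is represented by a set of nodes, its *room*. Each cell is represented by a set of nodes, its *zone*, which contains the rooms of its gates. Zones are pairwise disjoint and avoid $B$. Given a threshold $\theta\ge1$, a gate is *held* when its room contains at least $\theta$ UAVs.

An execution is *guarded* if the following is true for every gate $g$. Whenever a UAV is outside the zone of the cell of $g$ at time $a$, and in the room of $g$ at time $b>a$, some rule with head $g$ has each of its guards held during $(a,b)$.

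**Lemma 6.** Suppose that $\varphi$ is unsatisfiable. A guarded execution that starts with all UAVs at $B$ and holds $\omega$ at some time has at least $\theta n^J$ UAVs.

*Proof.* Stop at the first time $\tau$ at which $\omega$ is held. Call a cell active when its zone contains at least $\theta$ UAVs, and lit when its output is held. By Theorem 2, it suffices to check $(*)$.

Let a cell other than a source be inactive at time $a$ and lit at time $b>a$. Set to true exactly those of its inputs that come from cells lit during $(a,b]$. We show, in topological order, that each of its gates $g$ held during $(a,b]$ evaluates to true.

At least one of the UAVs holding $g$ was outside the zone at time $a$. So some rule with head $g$ has each guard held during $(a,b)$. It is not a bonus rule, since $b\le\tau$. Its guards are thus true inputs or, by induction, true gates. Hence $g$ is true.

In particular, the output is true. Every copy of $f$ in the cell therefore accepts, and Lemma 3 gives $r$ cells lit during $(a,b]$ in each list. $\square$

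In the following theorems, the constructed graph always has a finite fleet size. When the fleet is small, it has a covering execution of polynomial length. The hardness thus does not come from very long plans.

### 5.1 Undirected graphs

**Theorem 3.** For every $0<\varepsilon<1/2$, it is NP-hard to distinguish undirected graphs with $\mathrm{fleet}(G)\le N^\varepsilon$ from those with $\mathrm{fleet}(G)>N^{1-\varepsilon}$.

*Proof.* **Description of $G$.** There is a base $B$ and one node for each gate. All gates communicate with $B$. Each rule has a *corridor*, which is a path of moves from $B$ to its head. For a rule without guards, this is a single edge. For a rule $(g;u,u')$, it has two fresh inner nodes: the first communicates only with $u$, and the second only with $u'$.

The room of a gate is its node. The zone of a cell consists of its gates and the inner nodes of the corridors leading to them. We take $\theta=1$.

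**Satisfiable case.** Represent a pebble by a UAV on its gate. A pebble move is simulated by one UAV walking through the corridor while the others wait. The guards keep it connected. A tour thus gives a covering execution, with $O(n^C)$ UAVs if $\varphi$ is satisfiable.

**Unsatisfiable case.** To reach a gate from outside its zone, a UAV must pass through $B$ and then traverse a corridor to that gate. When it is on an inner node, the corresponding guard is occupied. So every execution is guarded, and Lemma 6 gives $\mathrm{fleet}(G)\ge n^J$.

Since $n^J\le N=O(n^{J+C+6})$ and $C$ does not depend on $J$, the theorem follows by taking $J$ large and padding $\varphi$. $\square$

### 5.2 Restriction to neighbor-communicable graphs

**Theorem 4.** For every $0<\varepsilon<1/4$, it is NP-hard to distinguish undirected neighbor-communicable graphs with $\mathrm{fleet}(G)\le N^\varepsilon$ from those with $\mathrm{fleet}(G)>N^{1/2-\varepsilon}$.

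*Proof.* As in [CSS18], we use paths that are too long for a line of UAVs. In the previous graph, replace each inner node of a corridor by a *segment*: a path of $2n^J+1$ nodes, all communicating with the same guard. Then add a communication edge along every move edge. Tours are simulated as before, with the same number of UAVs.

Consider an execution with fewer than $n^J$ UAVs, and a UAV on the middle node of a segment. If the guard were unoccupied, the communication path of this UAV would run to an end of the segment, which takes $n^J+1$ UAVs. So the execution is guarded. By Lemma 6, it cannot be covering when $\varphi$ is unsatisfiable.

The gap is again $O(n^C)$ against $n^J$, and now $n^J\le N=O(n^{2J+C+6})$. We take $J$ large. $\square$

### 5.3 Restriction to grid maps

**Theorem 5.** For every $0<\varepsilon<1/6$, it is NP-hard to distinguish three-dimensional grid maps of radius 4 with $\mathrm{fleet}(G)\le N^{1/3+\varepsilon}$ from those with $\mathrm{fleet}(G)>N^{2/3-\varepsilon}$.

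*Proof.* **Intuition.** A segment becomes a snake of length $\Theta(\ell^2)$, folded next to a floor of side $\Theta(\ell)$ that belongs to its guard. A group of $\Theta(\ell)$ UAVs in the guard's room can escort a traveller along the snake. Without such a group, $\Omega(\ell^2)$ UAVs are needed.

**Description of $G$.** Number the gates $1,\dots,\gamma$ and the rules $e=1,2,\dots$. There are at most $3\gamma$ rules. Put $\ell=56\gamma$. The map contains:

- the *wall*, formed by the points $(x,-4,z)$ with $-\ell\le x\le0$ and $0\le z\le\ell$;
- for each $g=0,\dots,\gamma$, *pillar $g$*, formed by the points $(-2g-1,-2,z)$ with $-17\ell<z\le\ell$;
- the point $(-1,-3,0)$, which joins pillar 0 to the wall.

The *anchor* of a pillar is its point at height 0. Its *column* consists of its $17\ell$ points at heights $z\le0$. The base is the anchor of pillar 0.

We use three kinds of horizontal pieces, each at a given height $z$:

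- A *floor* consists of the points with $0\le x\le\ell$ and $0\le y\le5\ell$.
- A *snake* is the path that starts at $(0,0,z)$ and runs along the lines $y=0,5,\dots,5\ell$, with $0\le x\le\ell$. It passes from one line to the next alternately at $x=\ell$ and at $x=0$.
- A *lead to $g$* consists of $(-2g-1,-1,z)$ and the points $(x,0,z)$ with $-2g-1\le x\le-1$. It joins pillar $g$ to position $(0,0,z)$.

For rule number $e$, of the form $(g;u,u')$, we add the following pieces.

| Height | Piece | Lead to |
|---|---|---|
| $14e+9$ | floor | $u'$ |
| $14e+7$ | snake | $g$ |
| $14e+2$ | snake | $0$ |
| $14e$ | floor | $u$ |

We join the far ends of the two snakes by a vertical path. The snakes, their leads and this joint form the *corridor* of the rule, a path from pillar 0 to pillar $g$. For a rule without guards, the corridor is the union of the leads to 0 and to its head, at height $14e$.

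The room of $g$ consists of pillar $g$ and the floors attached to it, with their leads. The zone of a cell consists of the rooms of its gates and the corridors leading to them. Pillars are at least two units apart, and so are the heights used. Consequently, a room can be entered only through a corridor leading to its gate. We have $N=\Theta(\ell^3)$, and we take $\theta=\ell/8$.

**Satisfiable case.** By shifts from $B$, permanently fill $(-1,-3,0)$ and the bottom line of the wall. Every anchor communicates with this line. A pebble on $g$ is represented by $17\ell$ UAVs on the column of pillar $g$.

To place a pebble using a rule, these UAVs travel one at a time from $B$ up pillar 0, through the corridor, and down pillar $g$. When a traveller reaches height 1, it steps down together with the UAVs already in the column.

Each point of this route is within distance 4 of a *support*. For pillars and leads, the support is the facing point of the wall. These supports lie on at most four lines of the wall, which we temporarily fill with $O(\ell)$ UAVs. For snakes and the joint, the support is the facing point of the nearer floor, which lies in the room of a guard.

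Fix a breadth-first tree of each room, rooted at its anchor. Every point outside the column has depth at most $8\ell$. So some subtree with exactly $17\ell$ nodes contains the anchor and any two given supports.

Before the traveller steps to a point supported from a guard's room, the UAVs of that room slide to such a subtree. It contains the next support, and also the current one if that lies in the same room. Lemma 2 applies, with $P$ consisting of $B$, the occupied points outside the room, the anchor, and the tree path to the current support if it is in the room. Afterwards, the guards' UAVs slide back to their columns. Removing a pebble is the reverse process.

A tour now visits every corridor. When a gate is first pebbled, its UAVs slide around to visit its whole room. The wall and pillar 0 are visited one line at a time, with $O(\ell)$ UAVs. So a tour gives a covering execution, with $O(n^C\ell)$ UAVs if $\varphi$ is satisfiable.

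**Unsatisfiable case.** Suppose that a covering execution has fewer than $\theta n^J$ UAVs. Note that $\theta n^J\le7\gamma^2<\ell^2/32$.

**Fact 3.** Whenever a UAV is on the middle line $y=5\ell/2$ of a snake, the floor at distance 2 from that snake carries at least $\theta$ UAVs.

*Proof.* Call the union of this snake and this floor the *slab*. Its points with $5\le y\le5\ell-5$ communicate only within the slab. Hence a communication path from the UAV to $B$ stays in the slab until it reaches $y\le4$ or $y\ge5\ell-4$. On the way, it completely crosses at least $\ell/2-2$ of the *bands* $|y-5i|\le4$.

Suppose that the floor carries at most $\ell/8-1$ UAVs. Each lies in at most two bands, so at least $\ell/4$ crossed bands have no UAV on the floor.

Hops have length at most 4. So within such a band, the path goes along the snake between a point with $y>5i$ and a point with $y<5i$. One of these points has $x=0$ and the other has $x=\ell$. The line $y=5i$ therefore carries at least $\ell/4-1$ UAVs. In total there are at least $(\ell/4)(\ell/4-1)\ge\ell^2/32$ UAVs, a contradiction. $\square$

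A UAV that reaches a room from outside its zone traverses a whole corridor. By Fact 3, each guard of the corresponding rule is held on the way, so the execution is guarded. It also visits the snakes of the bonus rules, so $\omega$ is held at some time. This contradicts Lemma 6.

The gap is thus $O(n^C\ell)$ against $n^J\ell/8$. Since $N=\Theta(\ell^3)$ and $n^J\le\ell=O(n^{J+C+6})$, taking $J$ large proves the theorem. $\square$

## 6 Related work

The model and the neighbor-communicable restriction are taken from [CSS18]. Tateo et al. [TBR+18] prove that connected reachability is PSPACE-complete on undirected graphs. Charrier, Queffelec, Sankur and Schwarzentruber identify the tractable class of sight-moveable graphs [CQSS19] and settle undirected coverage [CQSS20]. Calviac et al. [CSS23] prove PSPACE-hardness of connected path finding on subgraphs of 3D grids with range-based communication. Scherer and Rinner [SR19] prove NP-hardness of related surveillance and reachability problems with relays. These are results about exact problems. To our knowledge, no polynomial-factor hardness result for the fleet size has been published.

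Our game is an AND/OR version of Bennett's reversible pebble game [Ben89]. Pebbling with OR nodes goes back to Lingas [Lin78]. Chan et al. [CLNV15] prove additive hardness of approximation for ordinary pebble games, and report a logarithmic-factor hardness for the version with OR nodes. Paul et al. [PTC77] construct fixed graphs of almost linear pebbling cost. Our network must have such a cost for all choices at the OR gates when the formula is unsatisfiable, and yet be cheap when it is satisfiable.

Finding a smallest set accepted by a monotone circuit is the minimum monotone satisfying assignment problem. Alekhnovich et al. [ABMP01] and Dinur and Safra [DS04] prove almost polynomial hardness of approximation for it, and Charikar et al. [CNW16] obtain polynomial hardness under a planted dense subgraph conjecture. Amplifying the gap by composing a circuit with itself, as our rows do, appears in [ABMP01].

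## 7 Conclusion

Unless P = NP, the optimal approximation exponent of the fleet size is $1$ on undirected graphs, $1/2$ on undirected neighbor-communicable graphs, and $1/3$ on 3D grid maps of radius 4.

For 2D grid maps of fixed radius, we have the upper bound $O(N^{1/4})$ but no matching lower bound, since our construction uses the third dimension to route the rules. We also do not determine the largest ratio for which approximation is PSPACE-hard rather than NP-hard. Finally, our planner produces executions of polynomial length but does not try to shorten them. The trade-off between fleet size and mission time remains to be studied.

## References

[ABMP01] M. Alekhnovich, S. Buss, S. Moran, T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *J. Symb. Log.* 66(1), 2001.

[Ben73] C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.* 17(6), 1973.

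[Ben89] C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.* 18(4), 1989.

[CLNV15] S. M. Chan, M. Lauria, J. Nordström, M. Vinyals. Hardness of approximation in PSPACE and separation results for pebble games. *FOCS*, 2015. arXiv:2305.19104.

[CNW16] M. Charikar, Y. Naamad, A. Wirth. On approximating target set selection. *APPROX/RANDOM*, 2016.

[CQSS19] T. Charrier, A. Queffelec, O. Sankur, F. Schwarzentruber. Reachability and coverage planning for connected agents: extended version. arXiv:1903.04300, 2019.

[CQSS20] T. Charrier, A. Queffelec, O. Sankur, F. Schwarzentruber. Complexity of planning for connected agents. *Auton. Agents Multi-Agent Syst.* 34(2), 2020.

[CSS18] T. Charrier, F. Schwarzentruber, E. Soulier. Dynamic connected cooperative coverage problem. arXiv:1810.06213, 2018.

[CSS23] I. Calviac, O. Sankur, F. Schwarzentruber. Improved complexity results and an efficient solution for connected multi-agent path finding. *AAMAS*, 2023.

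[DS04] I. Dinur, S. Safra. On the hardness of approximating label-cover. *Inf. Process. Lett.* 89(5), 2004.

[GUV09] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM* 56(4), 2009.

[Lin78] A. Lingas. A PSPACE complete problem related to a pebble game. *ICALP*, 1978.

[Mar13] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *J. Comput. Syst. Sci.* 79(1), 2013.

[PTC77] W. J. Paul, R. E. Tarjan, J. R. Celoni. Space bounds for a game on graphs. *Math. Systems Theory* 10, 1977.

[SR19] J. Scherer, B. Rinner. Multi-robot persistent surveillance with connectivity constraints. arXiv:1909.07703, 2019.

[TBR+18] D. Tateo, J. Banfi, A. Riva, F. Amigoni, A. Bonarini. Multiagent connected path planning: PSPACE-completeness and how to deal with it. *AAAI*, 2018.

[Uma99] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.
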